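\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}

\begin{document}
\title{Orbit Length Asymptotics in Priority Retrial Queues\\ with Non-Exponential Retrial Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotics of the orbit length distribution in a two-class priority retrial queue in which each blocked low-priority customer retries according to its own renewal process. Arrivals are Poisson, and there is either one server with light-tailed service times or any number of exponential servers. The retrial time $T$ may have any density with finite mean, and no formula for the generating function is available. We prove that the exponential decay rate does not depend on $T$ and that the regimes known for exponential retrial times persist. In the priority regime and on its border, $T$ affects only a constant factor. In the retrial regime, the probabilities behave as $n^{\alpha}\ell(n)\zeta^{-n}$, where $\ell$ is slowly varying and $\alpha$ is explicit and depends on $T$ only through its mean. If the density is in $L^p$ for some $p>1$, we identify $\ell$ up to a constant and show that it has a positive limit if and only if $\E[T\log^+T]<\infty$. The density assumption cannot simply be dropped: in a stable $M/M/1$ retrial queue with integer-valued retrial times, fixed service rate and load $\rho$ close to $1$, the exponent is at least of order $\log^{3/2}(1/(1-\rho))$.
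\end{abstract}

\section{Introduction}

In a retrial queue, a customer who finds no free server joins an orbit and repeats the request until it succeeds. Redialling callers and retransmitted packets are the usual examples \cite{Survey}. In the priority version \cite{ChoiPark}, urgent customers may wait in line and only the others retry. This describes a base station that buffers handover calls and lets fresh calls try again later.

Nearly all exact results for these models assume exponential retrial times. The orbit is then described by its length, and in the single server case the probability generating function (PGF) solves a differential equation. Timers and back-off rules, however, are seldom memoryless. For other retrial distributions the state must contain a clock for every customer in orbit. Yang, Posner, Templeton and Li \cite{Yang} showed that a stochastic decomposition survives in the $M/G/1$ case, but one of its factors is unknown and they approximated it. Sufficient conditions for stability are given in \cite{Kernane}. Exact formulas exist for a different policy, in which only the customer at the head of the orbit retries \cite{Gomez}.

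For exponential retrial times, queue length asymptotics are well developed. Kim, Kim and Ko \cite{KKK07} found the form $Cn^{\alpha}\zeta^{-n}$ for the light-tailed $M/G/1$ retrial queue. The $M/M/c$ retrial queue without priority is treated in \cite{LZ10,KKK12}, and the single server priority model with regularly varying service times in \cite{LZ19}. Our starting point is the work of Walraevens, Claeys and Phung-Duc \cite{WCP}, who asked how the retrial mechanism shapes the tail in the single server priority model. By singularity analysis of the explicit PGF, they found that the retrial rate $\nu$ never affects the exponential decay. It affects only a constant in the \emph{priority regime}, while in the \emph{retrial regime} it produces a power of $n$ with exponent proportional to $1/\nu$.

In this paper, we answer that question for every retrial time $T$ with a density and a finite mean. We allow one server with light-tailed service times, or $c$ exponential servers. Theorem~\ref{T1} shows that the picture of \cite{WCP} is universal in this class: $1/\nu$ is replaced by $\E T$, at the price of a slowly varying factor in the retrial regime. Theorem~\ref{T2} determines this factor when the density is in some $L^p$, $p>1$. Theorem~\ref{T3} shows that universality fails for integer-valued $T$ in a heavily loaded $M/M/1$ retrial queue. As far as we know, these are the first light-tailed asymptotics of this precision for independently retrying customers with non-exponential retrial times. For several servers with a priority line, they appear to be new even when $T$ is exponential.

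Section~\ref{model} gives the model. In Section~\ref{approach}, we replace the unknown PGF by an exact pathwise identity. Section~\ref{density} treats retrial times with a density and Section~\ref{lattice} treats integer-valued ones.

\section{Model and Preliminary Results}\label{model}

Customers of types I and II arrive in independent Poisson streams with rates $\lambda_1\ge0$ and $\lambda_2>0$, and $\lambda=\lambda_1+\lambda_2$. There are $c$ servers. Service times are i.i.d.\ and positive, with mean $b=1/\mu$ and Laplace--Stieltjes transform $B^*$. We assume throughout that
\begin{itemize}
\item either $c=1$ and the service time has a finite exponential moment, or $c\ge2$ and the service time is exponential;
\item $\rho:=\lambda b/c<1$. We also write $\rho_j=\lambda_jb/c$.
\end{itemize}
An arriving customer takes a free server if there is one. Otherwise, a type-I customer joins an infinite queue, whose head takes the next server that is released. A blocked type-II customer joins the orbit and retries until it finds a free server. The times between attempts are independent copies of $T>0$, with distribution function $F=1-\bar F$. Except in Section~\ref{lattice}, $T$ has a density $f$ and a finite mean $m=1/\nu$.

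The system starts empty. At time $t$, let $N_t$ be the orbit length, $L_t$ the number of busy servers and $J_t=1\{L_t=c\}$. The system regenerates whenever it becomes empty. We call it \emph{stable} if the cycles have finite mean. Since empty periods are exponential, $(N_t,L_t)$ then converges in law to some $(N,L)$. We put
\[
q_i(n)=\Pp(N=n,L=i)\ \ (i<c),\qquad q(n)=\sum_{i<c}q_i(n),\qquad r(n)=\Pp(N=n,L=c),
\]
and $p_2(n)=q(n)+r(n)$. The PGFs of $q_i$ and $r$ are $Q_i$ and $R$. The stationary system is empty at time $0$ with probability $q_0(0)>0$, and on that event it evolves like ours. Hence, for a stable system,
\begin{equation}\label{dom}
\Pp(N_t=n,L_t=i)\le \Pp(N=n,L=i)/q_0(0)\qquad\text{for all }t,n,i.
\end{equation}

A \emph{blocking period} is a maximal interval on which $J=1$. The lengths of these periods are i.i.d.\ and distributed as the busy period $\Theta$ of an $M/G/1$ queue with arrival rate $\lambda_1$ and service transform $B^*(s/c)$. Thus $h(z)=\E e^{\lambda_2(z-1)\Theta}$ satisfies $h=B^*((\lambda_1(1-h)+\lambda_2(1-z))/c)$. Define
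\[
\psi(z)=\frac{1-h(z)}{1-z},\qquad \Phi(z)=\frac{1-h(z)}{h(z)-z}=\sum_{j\ge1}\psi(z)^j=\sum_{n\ge0}\phi_nz^n .
\]
The function $\Phi$ is called $f_1$ in \cite{WCP}. It does not involve $T$. The series $\psi$ has positive coefficients and converges beyond $1$, and $\psi(1)=\rho_2/(1-\rho_1)<1$. So the radius of convergence $\zeta$ of $\Phi$ lies in $(1,\infty)$, and $h(z)<z$ for $1<z<\zeta$. We distinguish two situations.
\begin{description}
\item[(P)] $\phi_n\sim C n^{-\beta}\zeta^{-n}$ for some $C,\beta>0$.
\item[(R)] The radius of convergence of $h$ exceeds $\zeta$. Then $h(\zeta)=\zeta$ and $h'(\zeta)>1$, and $\zeta$ is the only zero of $1-\psi$ in $|z|\le\zeta$. Therefore $\phi_n=a\zeta^{-n-1}$ up to an exponentially small relative error, where
\[
a=\frac{\zeta-1}{h'(\zeta)-1}.
\]
\end{description}
Suppose that $B^*$ is infinite at its dominant singularity, as it is for exponential service times. Then \cite[Lemma 2]{WCP} and singularity analysis give exactly three possibilities: (R), the retrial regime; (P) with $\beta=3/2$, the priority regime; or (P) with $\beta=1/2$, the border case. If $c\ge2$ and $h(\zeta)=\zeta$, the equation for $h$ gives
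\begin{equation}\label{root}
\mu/\zeta=\lambda/c.
\end{equation}

All functions of time are set to $0$ on $(-\infty,0)$, and $*$ denotes convolution. The letter $C$ denotes positive constants that may change from line to line and never depend on $t$ or $n$. We need one fact about the renewal density $u=\sum_{j\ge1}f^{*j}$. It is a decomposition in the spirit of Stone \cite{Stone} and is proved in the Appendix.

\begin{lemma}\label{ren}
There are $v,\omega\in L^1(0,\infty)$ such that $u(t)=\omega(t)+\int_0^tv$ a.e., $\int_0^\infty v=\nu$ and $\int_0^\infty s|\omega(s)|\,ds<\infty$. If $f\in L^p$, then $\omega\in L^p$. Moreover, $v_n:=\int_0^nv$ satisfies $\sum_{n\ge1}|v_n\E\min(T,n)-1|/n<\infty$.
\end{lemma}

\section{Problem Statement and Approach}\label{approach}

We want the behavior of $q(n)$, $r(n)$ and $p_2(n)$ as $n\to\infty$. Instead of recording the clocks in the orbit, we observe only the servers. Let $Y_t$ be the remaining length of the current blocking period, with $Y_t=0$ if $J_t=0$. Let $\mathcal F_t$ be generated by $(L_s,Y_s)_{s\le t}$. Define $A$ and $X$ from the path of $J$ by
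\begin{equation}\label{defAX}
A=f*\big((\lambda_2+A)J\big),\qquad X=\bar F*\big((\lambda_2+A)J\big).
\end{equation}
The first equation has a unique locally bounded solution, and $0\le A_t\le\lambda_2\int_0^tu$. The next lemma expresses $N_t$ as a Poisson variable with a random mean, a device familiar from reaction networks \cite{Gardiner}.

\begin{lemma}\label{cox}
\begin{enumerate}
\item[(a)] Given $\mathcal F_t$, $N_t$ is Poisson with mean $X_t$.
\item[(b)] While $L_t<c$, the process $L$ jumps up with $\mathcal F_t$-intensity $\lambda+A_t$ and down with intensity $\mu L_t$. The length of a new blocking period is independent of the past.
\item[(c)] $X$ is absolutely continuous, $X_0=0$, and
\begin{equation}\label{key}
\dot X=\lambda_2J-A(1-J),\qquad A=u*\dot X=v*X+\omega*\dot X .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Attach to each type-II customer its whole sequence of potential attempt epochs $s<s+T_1<s+T_1+T_2<\cdots$. These sequences form a Poisson process $\Xi$ with intensity $\lambda_2\,ds\otimes F^{\otimes\mathbb N}$. The blocking period lengths, and the exponential clocks for type-I arrivals and for departures outside blocking periods, can be taken independent of $\Xi$.

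For a given path of $J$, call a sequence \emph{alive} at $t$ if $J=1$ at all its epochs before $t$. Under the intensity measure of $\Xi$, the retrial epochs at which a sequence is alive have density $A$. Indeed, such an epoch follows either a blocked first attempt or a blocked retrial of the same kind, and this is the first equation in \eqref{defAX}. The second equation says that $X_t$ is the measure of the alive sequences that have started by time $t$.

We claim that, given $\mathcal F_t$, the customers who have not entered service form a Poisson process on the alive sequences, with the original intensity. We argue by induction over the jumps of $L$. A blocking period reveals nothing about $\Xi$. Suppose that the claim holds at a jump time $\sigma$ with $L_\sigma<c$. Map each remaining sequence to its first epoch after $\sigma$. The images form a Poisson process with density $\lambda_2+A_t$, where $A$ is computed with $J=0$ after $\sigma$. The next jump occurs at the first image point or when an independent clock rings, whichever comes first. Sequences with disjoint ranges of images are independent. Hence, at any time up to and including that jump, the sequences with later images are still Poisson. They are exactly those that are still alive. This proves the claim, and with it (a) and (b).

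Integrating \eqref{defAX} gives $X_t=\int_0^t[(\lambda_2+A)J-A]\,ds$, which is the formula for $\dot X$. Hence $A=f*(A+\dot X)$, so that $A=u*\dot X$. Lemma~\ref{ren} gives the last expression.
\end{proof}

For exponential $T$ we have $u=\nu$, and \eqref{key} reads $A=\nu X$. This closure relation is what produces a differential equation for the PGF. Our approach is to show that, for any density, the paths on which it fails appreciably are exponentially rarer than the event under study. We will use
\[
\pi_n(x)=e^{-x}x^n/n!,\qquad x\pi_n(x)=(n+1)\pi_{n+1}(x),\qquad \pi_n(x)\le z^{-n}e^{(z-1)x}\quad(z>0).
\]

\section{Retrial Times with a Density}\label{density}

\subsection{The Retrial Intensity}

\begin{lemma}\label{path}
For each $\epsilon>0$ there are a constant $C$ and a finite measure $\chi$ on $[0,\infty)$ such that, on every path,
\begin{equation}\label{close}
|A_t-\nu X_t|\le C+\epsilon X_t+\int|X_{t-s}-X_t|\,\chi(ds).
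\end{equation}
\end{lemma}

\begin{proof}
Write $\omega=\omega_1+\omega_2$, with $\omega_1$ smooth and compactly supported in $(0,\infty)$ and $\|\omega_2\|_1\le\min(1,m\epsilon)/2$. Then $A=(v+\omega_1')*X+\omega_2*\dot X$ and $\int(v+\omega_1')=\nu$. Put $\Delta=|A-\nu X|$ and
\[
W_t=\int|v(s)+\omega_1'(s)|\,|X_{t-s}-X_t|\,ds.
\]
Since $|\dot X|\le\lambda_2+\nu X+\Delta$, we have $\Delta\le W+\lambda_2+\nu|\omega_2|*X+|\omega_2|*\Delta$. Iteration gives
\[
\Delta\le\Sigma*(W+\lambda_2+\nu|\omega_2|*X),
\]
where the measure $\Sigma=\sum_{j\ge0}|\omega_2|^{*j}$ has mass at most $2$. Now use $X_{t-s}\le X_t+|X_{t-s}-X_t|$ in the last term, and $|X_{t-\tau-s}-X_{t-\tau}|\le|X_{t-\tau-s}-X_t|+|X_{t-\tau}-X_t|$ in the first.
\end{proof}

Let $\mathcal B_t^\epsilon=\{|A_t-\nu X_t|>\epsilon X_t\}$. On this event, a large $X_t$ must have been preceded by a value that is larger by a fixed factor. This gives the gain that drives the analysis.

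\begin{lemma}\label{gain}
For each $\epsilon>0$ there is an $\eta\in(0,1)$ such that, for all $\theta>0$ and $t\ge0$,
\[
\E[e^{(1+\eta)\theta X_t};\mathcal B^\epsilon_t]\le C_{\epsilon,\theta}+2\sup_{s\le t}\E e^{\theta X_s}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{close} with $\epsilon/4$. Choose $M$ with $\chi(M,\infty)\le\epsilon/12$, and $\eta\in(0,1)$ with $\eta\|\chi\|\le\epsilon/4$. Let $\bar X_t$ be the $\chi$-average of $X_{t-s}$ over $s>M$, or $0$ if $\chi(M,\infty)=0$.

Suppose that $X_{t-M}$ and $\bar X_t$ are both at most $(1+\eta)X_t$. Since $\dot X\le\lambda_2$, we have $|X_{t-s}-X_t|\le\eta X_t+\lambda_2M$ for $s\le M$. The range $s>M$ contributes at most $3\chi(M,\infty)X_t$ to \eqref{close}. Hence $|A_t-\nu X_t|\le C+3\epsilon X_t/4$, which on $\mathcal B_t^\epsilon$ forces $X_t\le 4C/\epsilon$. We conclude that
\[
(1+\eta)X_t\le\max(8C/\epsilon,\,X_{t-M},\,\bar X_t)\quad\text{on }\mathcal B_t^\epsilon .
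\]
Exponentiate, and apply Jensen's inequality to $\bar X_t$.
\end{proof}

\subsection{Exponential Moments and Balance Equations}

Fix $1<z<\zeta$ and put $\theta=z-1$. Choose $\kappa>0$ such that $\bar h:=h(z+\kappa/\lambda_2)<z$, and define
\[
V_t=\bar h^{\min(L_t,c-1)}e^{\theta X_t+(\theta\lambda_2+\kappa)Y_t},\qquad C_1=\lambda(\bar h-1)+\kappa,\qquad K_1=\frac{C_1}{z-\bar h}.
\]

\begin{lemma}\label{drift}
For $0\le s\le t$ and $\mathcal E\in\mathcal F_s$,
\begin{equation}\label{dr}
\E[V_t;\mathcal E]\le e^{-\kappa(t-s)}\E[V_s;\mathcal E]+\frac{C_1\bar h^{c-1}}{\kappa}\sup_{s\le\tau\le t}\E[e^{\theta X_\tau};\mathcal E,\,A_\tau\le K_1].
\end{equation}
Furthermore, $\sup_t\E e^{(z-1)X_t}<\infty$ for every $z<\zeta$, and the system is stable.
\end{lemma}

\begin{proof}
During a blocking period $\dot V=-\kappa V$, and $V$ is continuous at its end. When $J=0$, we have $\dot V=-\theta AV$ between jumps. An upward jump of $L$ multiplies $V$ by a factor with mean $\bar h$, because $\E e^{(\theta\lambda_2+\kappa)\Theta}=\bar h$. A downward jump decreases $V$. So the drift of $V$ is then at most
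\[
[\lambda(\bar h-1)-(z-\bar h)A]V\le-\kappa V+C_1\bar h^{c-1}e^{\theta X}1\{A\le K_1\}.
\]
On bounded intervals, $X$ and $A$ are bounded by constants and $\E V_t$ is bounded. Dynkin's formula for $e^{\kappa t}V_t$ therefore gives \eqref{dr}.

Next, note that
\begin{equation}\label{split}
\{A_\tau\le K_1\}\subset\{X_\tau\le2mK_1\}\cup\mathcal B_\tau^{\nu/2}.
\end{equation}
Let $M_t=\sup_{s\le t}\E V_s<\infty$. By \eqref{dr}, \eqref{split}, Lemma~\ref{gain} and H\"older's inequality, $M_t\le C+C(C+2M_t)^{1/(1+\eta)}$. Hence $\sup_tM_t<\infty$.

Finally, $c\,\E\int_0^tJ_s\,ds\le\lambda bt$, so the time average of $\Pp(J_s=0)$ is at least $1-\rho$. As $(X_s)$ is tight, the time average of $\Pp(N_s=0,J_s=0)=\E[e^{-X_s};J_s=0]$ stays away from $0$. For $c=1$ this is the probability of an empty system. For $c\ge2$, such a state is empty one time unit later with probability at least $e^{-\lambda}(1-e^{-\mu})^c$. The expected fraction of time spent empty therefore does not tend to $0$, and the cycles must have finite mean.
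\end{proof}

By \eqref{close} and Minkowski's inequality, every moment of $A_t$ is bounded in $t$. We can thus choose $t_k\to\infty$ such that all the limits
\[
g_i(n)=\lim_{k\to\infty}\frac1{t_k}\int_0^{t_k}\E[A_t\pi_n(X_t);L_t=i]\,dt\qquad(i<c,\ n\ge0)
\]
exist. Put $g=\sum_{i<c}g_i$, and let $G_i$ and $G$ be the generating functions. Define
\begin{equation}\label{H}
H(z)=\sum_{i<c}(\lambda-i\mu/z)\,z^{i-c+1}Q_i(z)=\sum_n d(n)z^n .
\end{equation}

\begin{lemma}\label{bal}
We have
\begin{equation}\label{id}
\lambda_2R=G=\Phi H,\qquad H=\lambda Q_{c-1}-\sum_{i<c-1}G_i .
\end{equation}
Moreover, for each $\epsilon>0$ there is a $w>\zeta$ such that, for $i<c$,
\begin{equation}\label{clos}
|g_i(n)-\nu(n+1)q_i(n+1)|\le\epsilon(n+1)q_i(n+1)+O(w^{-n}).
\end{equation}
\end{lemma}

\begin{proof}
Let $0<z<1$ and $\theta=z-1$. The processes
\[
e^{\theta X},\qquad e^{\theta(X+\lambda_2Y)},\qquad (z^{\min(L,c-1)}-z^{c-1})e^{\theta X}
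\]
are bounded, so their mean drifts have time average $0$. By Lemma~\ref{cox}, this gives in turn
\begin{gather*}
\theta\lambda_2R=\theta G,\qquad \theta G=(h-1)(\lambda Q_{c-1}+G_{c-1}),\\
\sum_{i<c-1}\big[z^{c-1}G_i+(\lambda-i\mu/z)z^iQ_i\big]=(c-1)\mu z^{c-2}Q_{c-1}.
\end{gather*}
The third equation is the second identity in \eqref{id}. It turns the second equation into $\theta G=(h-1)(G+H)$, that is, $G=\Phi H$.

Off $\mathcal B_t^\epsilon$ we have $|A_t-\nu X_t|\pi_n(X_t)\le\epsilon(n+1)\pi_{n+1}(X_t)$. This accounts for the first term in \eqref{clos}. The remainder is at most
\[
w^{-n}\sup_t\E[(A_t+\nu X_t)e^{(w-1)X_t};\mathcal B_t^\epsilon].
\]
By Lemmas~\ref{gain} and~\ref{drift}, $\E[e^{\theta'X_t};\mathcal B^\epsilon_t]$ is bounded for every $\theta'<(1+\eta)(\zeta-1)$. Take $w-1=(1+\eta/2)(\zeta-1)$ and apply H\"older's inequality.
\end{proof}

For $c=1$, identity \eqref{id} reads $\lambda_2R=\lambda\Phi Q_0$. This is the relation used in \cite{WCP} for exponential $T$, and a form of the decomposition in \cite{Yang} for $\lambda_1=0$. Estimate \eqref{clos} supplies the missing second relation.

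\subsection{Asymptotics of $q(n)$, $r(n)$ and $p_2(n)$}

\begin{theorem}\label{T1}
In the model of Section~\ref{model}, let $T$ have a density and a finite mean $m$. Then $p_2(n)^{1/n}\to1/\zeta$. Furthermore,
\[
p_2(n)\sim r(n)\sim
\begin{cases}
\lambda_2^{-1}H(\zeta)\,\phi_n&\text{under (P), where }0<H(\zeta)<\infty,\\[2pt]
n^{\alpha}\ell(n)\,\zeta^{-n}&\text{under (R)},
\end{cases}
\]
where $\ell$ is slowly varying and
\[
\alpha=\frac{\lambda a\,m}{c}.
\]
In both cases, $q(n)\sim\lambda_2m\zeta\,r(n)/n$.
\end{theorem}

\begin{proof}
A tilde denotes multiplication by $\zeta^n$, so that $\tilde q_n=\zeta^nq(n)$. By \eqref{H} and \eqref{id}, the sequence $d$ vanishes at negative indices, $\lambda_2r=g=\phi*d$, and
\begin{equation}\label{dbound}
d(n)\le\lambda q(n),\qquad |d(n)|\le C\sum_{j=0}^cq(n+j).
\end{equation}
Sum \eqref{clos} over $i$, with $\epsilon=\nu/2$. Under (P) or (R), the term $O(w^{-n})$ is small compared with $q(0)\phi_n$, so
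\begin{equation}\label{rec}
(n+1)\tilde q_{n+1}\le C(\tilde\phi*\tilde q)_n .
\end{equation}
Once we know that $\tilde g_n$ is bounded below by a power of $n$, \eqref{clos} also gives
\begin{equation}\label{gq}
g(n)\sim\nu(n+1)q(n+1).
\end{equation}
Together with the asymptotics of $r$, this yields the formula for $q$, and hence $p_2\sim r$. We treat the two situations separately.

\emph{Case (P).} Fix $\gamma$ with $\max(0,\beta-1)<\gamma<\beta$. In the sum $\sum_{k\le n}(k+1)^{-1-\gamma}\tilde\phi_{n-k}$, the terms $k\le n/2$ contribute $O(n^{-\beta})$ and the others contribute $o(n^{-\beta})$. By \eqref{rec},
\[
(n+2)^{1+\gamma}\tilde q_{n+1}\le Cn^{\gamma-\beta}\max_{k\le n}(k+1)^{1+\gamma}\tilde q_k .
\]
Hence $\tilde q_n=O(n^{-1-\gamma})$, and by \eqref{dbound} the same bound holds for $|\tilde d_n|$. The same splitting and dominated convergence now give $g(n)/\phi_n\to H(\zeta)$.

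It remains to check positivity. If $\Phi(\zeta)<\infty$, then $H(\zeta)=\lambda_2R(\zeta)/\Phi(\zeta)>0$. Otherwise $h(\zeta)=\zeta$, and by \eqref{root} each weight $\lambda-i\mu/\zeta$ in \eqref{H} equals $\lambda(c-i)/c>0$. This formula for the weights is also true for $c=1$, where only $i=0$ occurs.

\emph{Case (R).} Put
\[
S_n=\sum_{k\le n}\sum_{i<c}(c-i)\zeta^{i-c+1}\,\zeta^kq_i(k).
\]
Up to constant factors, $S_n$ equals $\sum_{k\le n}\tilde q_k$. As $\tilde\phi$ is bounded, \eqref{rec} gives $\tilde q_{n+1}\le CS_n/(n+1)$. Hence $S_{n+1}=S_n(1+O(1/n))$, and $|\tilde d_k|\le CS_n/(k+1)$ for $k\le n$. By \eqref{H} and the formula for the weights,
\[
\sum_{k\le n}\tilde d_k=\frac\lambda cS_n+O(S_n/n).
\]
Since $\tilde\phi_n\to a/\zeta$ exponentially fast, it follows that
\begin{equation}\label{gS}
\tilde g_n=\frac{\lambda a}{c\zeta}S_n\big(1+O(1/n)\big).
\end{equation}
Thus \eqref{gq} holds and $n\tilde q_{n+1}\sim\alpha S_n$. In particular $\tilde q_{n+1}\sim\tilde q_n$.

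For $i<c-1$, \eqref{id} and \eqref{dbound} show that $g_i(n)\le\lambda q(n)-d(n)=O(q(n))$. So $q_i(n)=O(q(n)/n)$ by \eqref{clos}, and
\begin{equation}\label{inc}
S_{n+1}-S_n=\tilde q_{n+1}\big(1+O(1/n)\big).
\end{equation}
Therefore $\log(S_{n+1}/S_n)\sim\alpha/n$, which implies that $S_n/n^\alpha$ is slowly varying. The claim follows from \eqref{gS}.

\emph{The decay rate.} For $c\ge2$, one of the two cases always applies. For $c=1$, Lemma~\ref{drift} gives $\limsup p_2(n)^{1/n}\le1/\zeta$, and \eqref{id} gives $\lambda_2r(n)\ge\lambda q(0)\phi_n$. The coefficients of $(1-\psi(0))/(1-\psi(z))$ form a positive, defective renewal sequence and are therefore supermultiplicative. By Fekete's lemma, $\phi_n^{1/n}\to1/\zeta$.
\end{proof}

\subsection{The Slowly Varying Factor}

To identify $\ell$, we need a version of \eqref{gq} with a quantitative error. We first show that a large orbit has no memory beyond a time proportional to its length.

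\begin{lemma}\label{forget}
Assume (R). There is a $C$ such that, for all small $\delta>0$, all $0\le s\le t$ and all $\mathcal E\in\mathcal F_{t-s}$,
\[
\E[e^{(\zeta-1-\delta)X_t};\mathcal E]\le e^{C/\delta}\big(e^{-\delta s/C}+\Pp(\mathcal E)^{1/C}\big).
\]
\end{lemma}

\begin{proof}
Take $z=\zeta-\delta$ in Lemma~\ref{drift}. Because $h(\zeta)=\zeta$ and $h'(\zeta)>1$, we can let $\kappa$ be a small fixed multiple of $\delta$ and have $z-\bar h\ge\delta/C$. Then $K_1\le C/\delta$. By Lemmas~\ref{gain} and~\ref{drift}, $\E[e^{(1+\eta/2)(\zeta-1)X_\tau};\mathcal B_\tau^{\nu/2}]$ is bounded. So \eqref{split} and H\"older's inequality bound the last term of \eqref{dr} by $e^{C/\delta}\Pp(\mathcal E)^{1/C}$. Applied from time $0$ with the certain event, this gives $\sup_t\E V_t\le e^{C/\delta}$. Now apply \eqref{dr} on $[t-s,t]$.
\end{proof}

\begin{theorem}\label{T2}
In Theorem~\ref{T1}, assume (R) and suppose that $f\in L^p$ for some $p>1$. Then, for some $C\in(0,\infty)$,
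\[
p_2(n)\sim C\,n^{\alpha}\exp\Big(-\frac{\lambda a}{c}\int_1^n\frac{\E(T-x)^+}{x}\,dx\Big)\zeta^{-n}.
\]
In particular, $p_2(n)\,n^{-\alpha}\zeta^n$ has a positive finite limit if $\E[T\log^+T]<\infty$, and tends to $0$ otherwise.
\end{theorem}

\begin{proof}
We may assume $p<\infty$; let $p'$ be the conjugate exponent. For large $n$ and any $t$, write
\[
\langle Z\rangle=\E[Z\pi_n(X_t);J_t=0]/q(n).
\]
All bounds below are uniform in $t$ and $s\geq0$. Theorem~\ref{T1} gives $q(n)\ge\zeta^{-n}/(Cn)$ and $q(n+1)\le Cq(n)$. With \eqref{dom}, we obtain $\langle X_t^j\rangle\le Cn^j$ for $j=0,1,2$.

\emph{Step 1: the past is not much higher than the present.} Take $z=\zeta-1/n$ and $\theta=z-1$. By \eqref{dom} and Theorem~\ref{T1}, $\sup_\tau\E e^{\theta X_\tau}=\sup_\tau\E z^{N_\tau}\le n^C$. Using $x^+\le e^{\theta x}/\theta$ and $\pi_n(X_t)\le z^{-n}e^{\theta X_t}$, we find
\[
\langle(X_{t-s}-X_t-y)^+\rangle\le\frac{z^{-n}e^{-\theta y}\,\E e^{\theta X_{t-s}}}{\theta q(n)}\le n^Ce^{-\theta y}.
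\]
Let $y$ be a large multiple of $\log n$. Then
\begin{equation}\label{s1}
\langle(X_{t-s}-X_t)^+\rangle\le C\log n,\qquad\text{and hence}\qquad\langle X_{t-s}\rangle\le Cn .
\end{equation}

\emph{Step 2: the distant past is low.} Let $K>1$, $s\ge Kn$ and $\mathcal E=\{X_{t-s}>K\sqrt n\}$. This event is empty if $s>t$, and $\Pp(\mathcal E)\le Ce^{-K\sqrt n/C}$ by Lemma~\ref{drift}. Lemma~\ref{forget} with $\delta=n^{-1/2}$ gives $\langle1_{\mathcal E}\rangle\le e^{C\sqrt n-K\sqrt n/C}$, with $C$ independent of $K$. Fix $K$ so large that this is at most $e^{-\sqrt n}$. By \eqref{s1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{s2}
\langle X_{t-s}\rangle\le K\sqrt n\,\langle1\rangle+\langle(X_{t-s}-X_t)^+\rangle+\langle X_t1_{\mathcal E}\rangle\le C\sqrt n\qquad(s\ge Kn).
\end{equation}

\emph{Step 3: the two terms of $A=v*X+\omega*\dot X$.} For $s\le n$, use $|X_{t-s}-X_t|\le\lambda_2s+(X_{t-s}-X_t)^+$ and \eqref{s1}. For $n<s<Kn$, use $\langle X_{t-s}\rangle\le Cn\le Cs$. For $s\ge Kn$, use \eqref{s2}. This gives
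\[
\langle|(v*X)_t-v_nX_t|\rangle\le C\sqrt n+C\int_0^{Kn}s|v(s)|\,ds .
\]
Next, put $y(s)=\langle|\dot X_{t-s}|\rangle$. From $|\dot X|\le\lambda_2+A$, \eqref{close} and \eqref{s1}, we get $y(s)\le Cn$. From $|\dot X|\le2\lambda_2-\dot X$ and \eqref{s1}, we get $\int_0^{\sqrt n}y\le C\sqrt n$. By H\"older's inequality and Lemma~\ref{ren},
\[
\langle|(\omega*\dot X)_t|\rangle\le C\|\omega\|_p\big(n^{p'-1}\sqrt n\big)^{1/p'}+Cn\int_{\sqrt n}^\infty|\omega|\le Cn^{1-1/(2p')}.
\]

\emph{Step 4: summation.} Averaging over $t$, we obtain
\[
g(n)=(n+1)q(n+1)\big(v_n+O(e_n)\big),\qquad e_n=n^{-1/(2p')}+\frac1n\int_0^{Kn}s|v(s)|\,ds .
\]
Since $v$ is integrable, $e_n\to0$ by dominated convergence, and $\sum e_n/n<\infty$ by Fubini's theorem. Also $v_n\to\nu>0$. With \eqref{gS} and \eqref{inc}, this gives, for large $n$,
\[
\log\frac{S_{n+1}}{S_n}=\frac{\lambda a}{c\,n\,v_n}+O(e_n/n).
\]
By Lemma~\ref{ren}, we may replace $1/v_n$ by $\E\min(T,n)=m-\E(T-n)^+$ with a summable error. Summing over $n$ and using \eqref{gS} proves the formula. The last assertion follows from
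\[
\int_1^\infty\frac{\E(T-x)^+}{x}\,dx=\E[T\log T-T+1;\,T>1]. \qedhere
\]
\end{proof}

\subsection{Special Cases}

First, let $c=1$ and let $T$ be exponential. The residue $a$ is the constant $c^{(1)}_{f_1}$ of \cite{WCP}, so $\alpha=\lambda c^{(1)}_{f_1}/\nu$. Under (P), the prefactor is $\lambda Q_0(\zeta)/\lambda_2$. Both agree with \cite[Corollary 3]{WCP}.

Second, for exponential service times all exponents are elementary.

\begin{corollary}
Consider the priority retrial queue with $c\ge1$ exponential servers. Suppose that $T$ has a density in $L^p$ for some $p>1$, and that $\E[T\log^+T]<\infty$. Then, for some $C\in(0,\infty)$,
\[
p_2(n)\sim C\times
\begin{cases}
n^{(\lambda m/c)(1-\rho_1/\rho^2)}\rho^n&\text{if }\rho_1<\rho^2,\\
n^{-1/2}\rho^n&\text{if }\rho_1=\rho^2,\\
n^{-3/2}\big(1+(1-\sqrt{\rho_1})^2/\rho_2\big)^{-n}&\text{if }\rho_1>\rho^2.
\end{cases}
\]
The last two cases need only a density and a finite mean.
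\end{corollary}

\begin{proof}
Here $h\,(1+\rho_1(1-h)+\rho_2(1-z))=1$. For $\rho_1>0$, the function $h$ has a square-root singularity at $1+(1-\sqrt{\rho_1})^2/\rho_2$, with value $\rho_1^{-1/2}$. It therefore reaches the fixed point $1/\rho$ before the singularity if $\rho_1<\rho^2$, at the singularity if $\rho_1=\rho^2$, and not at all otherwise. For $\rho_1=0$ it always reaches it first. In the first case, $h'(\zeta)=\lambda_2\zeta/(\lambda-\lambda_1\zeta)$, so $a=1-\rho_1/\rho^2$. Apply Theorems~\ref{T1} and~\ref{T2}.
\end{proof}

For $\lambda_1=0$ and exponential $T$, this is the exponent $\lambda/(c\nu)$ of \cite{LZ10,KKK12}.

\subsection{Observations and Discussion}

\begin{itemize}
\item Among retrial times with a density and a finite mean, neither the decay rate nor the division into regimes depends on $T$. This includes Pareto retrial times with infinite variance.
\item Replacing $T$ by an exponential time with the same mean gives the correct exponent $\alpha$. In the setting of Theorem~\ref{T2}, it gives the correct order of $p_2(n)$ exactly when $\E[T\log^+T]<\infty$. For example, if $f$ is bounded and $\bar F(x)\sim\vartheta/(x\log^2x)$, then $\ell(n)=(\log n)^{-\lambda a\vartheta/c+o(1)}$.
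\item The form of $\ell$ has an intuitive reading. An orbit of length $n$ builds up in a time of order $n$, so it feels only the truncated mean $\E\min(T,n)$.
\item We do not evaluate the constant prefactors. We also do not treat non-lattice retrial times without a density, or several servers with non-exponential service times.
\end{itemize}

\section{Integer-Valued Retrial Times}\label{lattice}

We now show that the mean alone does not determine the exponent. Let $c=1$ and $\lambda_1=0$, with exponential service times, so that $\zeta=1/\rho$. For every $T$ with a density and mean $m$, Theorem~\ref{T1} gives
\[
\frac{\log(p_2(n)\rho^{-n})}{\log n}\to\lambda m<\mu m .
\]
If $T$ is integer-valued, a customer keeps its arrival time modulo $1$ at all attempts. The server then matches service completions to customers on a circle. As in \cite{Kanoria}, time acts as a second dimension, and planar matching estimates apply.

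We use the following result of Shor \cite{Shor} and Rhee and Talagrand \cite{RT}. Take two independent samples of $k$ uniform points in a square, and allow a point of the first to be matched only to a point of the second that lies above it and to its right. For large $k$, the expected number of unmatched points in a maximum matching is at least $C^{-1}\sqrt k\log^{3/4}k$.

\begin{lemma}\label{match}
Let $\Pi$ be a homogeneous Poisson process with total mean $k$ on a rectangle. Let $\Gamma$ range over the subsets $\{(x,y):x>\gamma(y)\}$ with $\gamma$ nondecreasing. For large $k$,
\[
\E\sup_\Gamma\big(\E\Pi(\Gamma)-\Pi(\Gamma)\big)\ge C^{-1}\sqrt k\log^{3/4}k .
\]
\end{lemma}

\begin{proof}
By Hall's theorem, the number of unmatched points of the first sample is its largest excess over the second sample in an upper set. This is at most the largest excess of the first sample over its mean, plus the largest deficit of the second. These two terms have the same law, as one sees by taking complements and reflecting in the centre. So the expected largest deficit is at least half the matching bound. Making the sample size Poisson changes it by $O(\sqrt k)$. Finally, rescale and reverse the $y$-axis.
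\end{proof}

\begin{theorem}\label{T3}
Consider the $M/M/1$ retrial queue with service rate $\mu$ and with $T$ taking values in $\{1,2,\ldots\}$. There are $C_\mu<\infty$ and $\rho_0<1$, depending only on $\mu$, with the following property. If $\rho_0<\rho<1$ and the system is stable, then
\[
\liminf_{n\to\infty}\frac{\log(p_2(n)\rho^{-n})}{\log n}\ge\frac1{C_\mu}\log^{3/2}\frac1{1-\rho}.
\]
\end{theorem}

\begin{proof}
Put $\delta=\mu-\lambda$. Let $\Pp'$ be the law of the system with arrival rate $\mu$ and service rate $\lambda$. Let $I_t$ be the idle time in $[0,t]$, and $i(t)=\E'I_t$. On $[0,t]$, the likelihood ratio is $d\Pp/d\Pp'=\rho^{N_t+J_t}e^{\delta I_t}$. By Jensen's inequality,
\begin{equation}\label{lr}
\E\rho^{-N_t-J_t}\ge e^{\delta i(t)}.
\end{equation}

\emph{Step 1: a lower bound for the idle time.} We work under $\Pp'$, with constants depending only on $\mu$. Take large integers $n\ge k$, put $w=k/n$, and let $t_0\in[n,n+1]$. Consider the time sets
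\[
\Gamma=\bigcup_{j=0}^{n-1}(t_0+j+\gamma_j,\ t_0+j+w],\qquad0\le\gamma_0\le\cdots\le\gamma_{n-1}\le w .
\]
Let $\Pi(\Gamma)$ and $D(\Gamma)$ count the arrivals and the service completions in $\Gamma$.

Place an arrival at time $t_0+j+x$, $0<x\le w$, at the point $(x,j+U)$, with $U$ independent and uniform on $[0,1]$. This gives a Poisson process with mean $\mu k$ on $[0,w]\times[0,n]$. Replacing $\gamma(y)$ by $\gamma(j+1)$ on row $j$ shrinks a set in Lemma~\ref{match} by an area of at most $w\le1$. We can therefore choose $\Gamma$, as a measurable function of the arrival process alone, such that
\[
\E'[\mu|\Gamma|-\Pi(\Gamma)]\ge C^{-1}\sqrt k\log^{3/4}k .
\]
Given all arrivals and retrial times, completions occur with intensity $\lambda J_t$. Since $\Gamma\subset[n,3n]$ and $|\Gamma|\le k$,
\[
\E'D(\Gamma)\ge\mu\E'|\Gamma|-\delta k-\mu\big(i(3n)-i(n)\big).
\]

A completion in the $j$th interval of $\Gamma$ starts an idle period. Either this period covers $t_0+j+w$, or it ends in the same interval when some customer enters service. That customer arrived a whole number of time units earlier, possibly zero. Because $(\gamma_j)$ is nondecreasing, it either arrived in $\Gamma$ or was in orbit at time $t_0$. Hence
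\[
D(\Gamma)\le\Pi(\Gamma)+N'+\#\{j<n:J_{t_0+j+w}=0\},
\]
where $N'$ counts the customers in orbit at $t_0$ whose arrival time lies in $(t_0,t_0+w]$ modulo $1$.

Take expectations and average over $t_0\in[n,n+1]$. The last term contributes at most $i(3n)-i(n)$. The term $N'$ contributes at most $w(\E'N_n+\mu)$, and $\E'N_n\le\delta n+\mu i(n)$. Combining these bounds gives
\[
C^{-1}\sqrt k\log^{3/4}k\le\mu+2\delta k+\mu k\,i(n)/n+(1+\mu)\big(i(3n)-i(n)\big).
\]
Choose $k=\lfloor\epsilon\delta^{-2}\log^{3/2}(1/\delta)\rfloor$, with $\epsilon$ small and fixed. For small $\delta$ and every $n\ge k$, it follows that either $i(n)\ge n/k$ or
\[
i(3n)-i(n)\ge B:=C^{-1}\delta^{-1}\log^{3/2}(1/\delta).
\]
Iterating along powers of $3$ shows that $\liminf_{t\to\infty}i(t)/\log t\ge B/\log3$.

\emph{Step 2: the stationary probabilities.} Put $\alpha'=\delta B/2$. By \eqref{lr}, $\E\rho^{-N_t}\ge\rho\,t^{\alpha'}$ for large $t$. As $N_t$ is at most the Poisson number of arrivals, $\E[\rho^{-N_t};N_t>Kt]\le1$ for a large constant $K$ and $t\geq1$. Then \eqref{dom} gives
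\[
\sum_{n\le Kt}p_2(n)\rho^{-n}\ge q(0)(\rho\,t^{\alpha'}-1).
\]
Balancing the crossings of $N_t+J_t$ between $n$ and $n+1$ gives $\mu r(n)=\lambda(q(n)+r(n-1))$. So $r(n)\rho^{-n}$ is nondecreasing and $q(n)\le r(n)/\rho$. Hence $r(n)\rho^{-n}$ is at least a positive constant times $n^{\alpha'-1}$ for large $n$. Since $\delta=\mu(1-\rho)$, the theorem follows.
\end{proof}

\subsubsection*{Remark}
For fixed $\mu$ and $m$, the bound in Theorem~\ref{T3} exceeds $\lambda m$ when $\rho$ is close to $1$. The conclusion of Theorem~\ref{T1} then fails for integer-valued $T$, although it holds after adding an arbitrarily small, centred, uniform jitter. We do not determine the exact asymptotics in the lattice case.

\appendix
\section{The Decomposition of the Renewal Density}

We prove Lemma~\ref{ren}. A hat denotes the Laplace transform. The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that if $k\in L^1(0,\infty)$ and $1+\hat k$ has no zero in $\mathrm{Re}\,s\ge0$, then $1/(1+\hat k)=1+\hat k_1$ for some $k_1\in L^1(0,\infty)$. Take $k=\bar F-f$. Then
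\[
1+\hat k(s)=(1+s)\hat{\bar F}(s)=(1-\hat f(s))\frac{1+s}{s}.
\]
This equals $m$ at $0$, and it has no other zero in the half-plane because $F$ has a density. Its reciprocal $\hat\sigma$ is therefore the transform of a finite signed measure. Define $\omega,v\in L^1$ by
\[
\hat\omega=\hat f\hat\sigma\,\frac{s}{1+s},\qquad\hat v=\hat f\hat\sigma\,\frac{1+2s}{1+s}.
\]
Then $\hat\omega+\hat v/s=\hat f/(1-\hat f)=\hat u$ and $\hat v(0)=\nu$. Since $\omega$ is the convolution of $f$ with a finite measure, it is in $L^p$ whenever $f$ is. Differentiation gives
\[
\hat\omega'=\hat f'\hat\sigma\frac{s}{1+s}+\frac{\hat f\hat\sigma}{(1+s)^2}+\hat f\hat\sigma^2\Big(\hat f'+\frac{\hat{\bar F}}{1+s}\Big).
\]
As $m<\infty$, each term is the transform of an integrable function. Hence $t\,\omega(t)$ is integrable.

Finally, $v*\bar F$ has transform $\hat f(s)(1+2s)/(1+s)^2$. It thus has integral $1$ and a finite first absolute moment, so that $\int_0^nv*\bar F=1+O(1/n)$. Moreover,
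\[
\Big|v_n\E\min(T,n)-\int_0^nv*\bar F\Big|\le\iint1\{\max(x,y)\le n<x+y\}\,|v(x)|\bar F(y)\,dx\,dy .
\]
For fixed $x$ and $y$, the sum of $1/n$ over the indicated range is at most $2$. After division by $n$, the right-hand side therefore has sum at most $2m\|v\|_1$. \qed

\end{document}
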